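# Fermions versus Bosons in Noiseless Quantum Channels beyond the High-Temperature Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare the capacities of noiseless channels carrying noninteracting spinless fermions and bosons, at equal temperature $T$ and particle number $N$. When the levels are replaced by a nonconstant density of states, fermions have the larger capacity for all $T$ and $N$ if the density is nondecreasing, and the smaller one if it is nonincreasing. We then treat discrete spectra with a nondegenerate ground level and a counting function asymptotic to $cE^s$, $s>1$. Here exactly $N$ fermions beat exactly $N$ bosons at every $T>0$, for all $N$ outside a set of density zero. If only the average number is fixed, the same holds if and only if the degeneracy of the Fermi level typically outgrows $\log N$. For harmonic traps in two or more dimensions, and for potentials $r^\gamma$ with $0<\gamma<2$, fermions win for every integer $N\ge2$ above a temperature that does not depend on $N$.

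---

The capacity of a noiseless quantum channel is the largest entropy compatible with the constraints on its input. For massive carriers one constrains the average energy and particle number, and the optimal input is grand-canonical [1]. Sen(De), Sen, Gromek, Bruß and Lewenstein used this to compare the two statistics at equal temperature and particle number. Their theorem concerns a trap $r^\gamma$ in $d$ dimensions. It states that fermions have the larger capacity at sufficiently high temperature, provided that
$$s=d/2+d/\gamma>1 .$$
The proof is an expansion in $N/T^s$, so the temperature it needs grows like $N^{1/s}$.

A sequel [2] added the low-temperature regime of the 3D box and harmonic trap, and suggested on numerical grounds that the ordering persists at all temperatures. The first quantum correction also appears in Ref. [3], and parametric formulas and expansions for power law gases are given in Ref. [4]. The exact comparisons of entropies that we know of are equalities. They hold for a constant density of states [5, 6], and for a fixed number of particles in a 1D harmonic trap [7].

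In this Letter we first prove the all-temperature statement for the density-of-states model. The proof covers every confining potential in $d\ge2$ except the flat 2D box, where the capacities are equal. We then turn to the true discrete spectrum, assuming a nondegenerate ground level and Weyl's law with exponent $s>1$. There the suggested statement fails for infinitely many $N$. We show that it holds for almost all $N$ when the particle number is sharp, and we find exactly when it does so for a fixed average number. Finally, given a remainder estimate in Weyl's law, we lower the threshold $N^{1/s}$ for every $N$.

We use natural logarithms, $k_B=1$ and $\beta=1/T$. Upper signs refer to fermions ($f$), and lower signs to bosons ($b$). A mode with average occupation $n$ carries at most the entropy
$$h_{f,b}(n)=-n\log n\mp(1\mp n)\log(1\mp n).$$
Put
$$n_{f,b}(x)=\frac1{e^x\pm1},\qquad \sigma_{f,b}(x)=h_{f,b}(n_{f,b}(x))=x\,n_{f,b}(x)\pm\log(1\pm e^{-x}).$$
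For levels $\varepsilon_i$, the capacity at average particle number $N$ is [1]
$$\mathcal C=\sum_i\sigma(\beta\varepsilon_i-\log z),\qquad\text{where}\quad N=\sum_i n(\beta\varepsilon_i-\log z). \tag{1}$$
With exactly $N$ particles, the capacity is the canonical entropy $\tilde{\mathcal C}=(1-\beta\partial_\beta)\log Q_N$, where $Q_N$ is the $N$-particle partition function. As in Refs. [1, 2], we compare at equal temperature, so the two gases have different average energies $U$.

***Monotone densities of states.*** Replace the sums in (1) by integrals against a monotone density $\rho>0$ on $(0,\infty)$. We assume that $\int\rho=\infty$, and that $\int e^{-\beta\varepsilon}\rho\,d\varepsilon<\infty$ for all $\beta>0$. If the bosonic integral at $z_b=1$ is less than $N$, then $z_b=1$, and the remaining $N_c$ particles form a condensate of zero entropy. Otherwise $N_c=0$.

We start from the equivalence of Refs. [5, 6], in the following form. The function $p(x)=\pm\log(1\pm e^{-x})$ satisfies $p'=-n$. Substitution gives, for both statistics,
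$$\frac{\sigma(x)}{n(x)}=\frac{p}{e^p-1}-\log(1-e^{-p})=\sigma_b(p).$$
Write $p_{f,b}(\eta)=\pm\log(1\pm z_{f,b}e^{-\beta\eta})$, and regard $n$ and $\sigma$ as functions of $\varepsilon$. Then
$$\int_\eta^\infty n\,d\varepsilon=Tp(\eta),\qquad \int_\eta^\infty\sigma\,d\varepsilon=T\int_0^{p(\eta)}\sigma_b(v)\,dv .$$
Consequently,
$$\int_\eta^\infty(\sigma_f-\sigma_b)\,d\varepsilon=T\,H(\eta)\,[p_f(\eta)-p_b(\eta)], \tag{2}$$
where
$$H(\eta)=\int_0^1\sigma_b\big(tp_f(\eta)+(1-t)p_b(\eta)\big)\,dt .$$
The function $H$ is positive and strictly increasing, because $p_f$, $p_b$ and $\sigma_b$ are strictly decreasing. Moreover, $p_f-p_b$ has the sign of the strictly increasing function
$$z_f-z_b-z_fz_be^{-\beta\eta}. \tag{3}$$
These two facts allow a single-crossing argument of the classical kind [8].

Let $\rho$ be nondecreasing. Then $d\rho$ is a positive measure on $[0,\infty)$, with mass $\rho(0+)$ at the origin. This mass vanishes if $z_b=1$, since $N$ is finite. Exchanging the order of integration gives
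$$T\int(p_f-p_b)\,d\rho=N_c\ge0 .$$
Hence there is a smallest $\eta_*\ge0$ at which (3) is nonnegative. By (2),
$$\mathcal C^f-\mathcal C^b=H(\eta_*)N_c+T\int[H(\eta)-H(\eta_*)]\,[p_f(\eta)-p_b(\eta)]\,d\rho(\eta).$$
The integrand is strictly positive for $\eta\ne\eta_*$. The difference is therefore positive unless $d\rho$ is a point mass, that is, unless $\rho$ is constant. In that case $N_c=0$ and $p_f(0)=p_b(0)$, so the difference vanishes.

Let $\rho$ be nonincreasing. There is then no condensate, and $\int(n_f-n_b)\rho\,d\varepsilon=0$. Since
$$1/n_b-1/n_f=(1/z_b-1/z_f)e^{\beta\varepsilon}-2,$$
the difference $n_f-n_b$ changes sign once, from negative to positive, at some $\varepsilon_c>0$. Thus
$$T\rho(\varepsilon_c)\,[p_f(0)-p_b(0)]=\int[\rho(\varepsilon_c)-\rho](n_f-n_b)\,d\varepsilon\ge0 .$$
By (3), the function $W(\eta)=T[H(\eta)-H(0)][p_f(\eta)-p_b(\eta)]$ is positive for $\eta>0$. It is $O(\eta)$ at the origin and decays exponentially. By (2), $-W'=\sigma_f-\sigma_b-H(0)(n_f-n_b)$. Therefore
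$$\mathcal C^f-\mathcal C^b=-\int W'\rho\,d\varepsilon=\int_{(0,\infty)}W\,d\rho,$$
which is negative unless $\rho$ is constant. This proves

**Theorem 1.** *Let $\rho$ be a nonconstant monotone density of states as above. For every $T>0$ and $N>0$, including the condensed phase, $\mathcal C^f>\mathcal C^b$ if $\rho$ is nondecreasing, and $\mathcal C^f<\mathcal C^b$ if $\rho$ is nonincreasing.*

A power law trap has $\rho\propto\varepsilon^{s-1}$. Hence $\mathcal C^f-\mathcal C^b$ has the sign of $1/\gamma+1/2-1/d$ at every temperature, and the condition of Ref. [1] is also necessary.

More generally, let $V$ be bounded below, with $\int e^{-\beta V}d^dx<\infty$ for all $\beta>0$. The phase space density of states is proportional to $\int_{V<\varepsilon}(\varepsilon-V)^{d/2-1}d^dx$. For $d\ge2$ it is nondecreasing, whatever the shape of $V$, and it is constant only for a flat 2D box.

***Discrete spectra.*** From now on we keep the true levels $0=\varepsilon_0<\varepsilon_1\le\varepsilon_2\le\cdots$, listed with multiplicity, and $N\ge2$ is an integer. We assume Weyl's law,
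$$\Omega(E):=\#\{i:\varepsilon_i\le E\}\sim cE^s\quad(E\to\infty),\qquad c>0,\quad s>1. \tag{4}$$
Constants may depend on the trap. Since $\varepsilon_1>0$, we have $\Omega(E)-1=O(E^s)$ uniformly in $E>0$. We need three estimates.

The first bounds the bosons from above. Let
$$B(T)=\sum_{i\ge1}\sigma_b(\beta\varepsilon_i)=\int_0^\infty[\Omega(Tx)-1]\,|\sigma_b'(x)|\,dx=O(T^s).$$
This function increases with $T$. In both ensembles, the average occupation of an excited level is at most $n_b(\beta\varepsilon_i)$. In the canonical case, this holds because the level contains at least $k$ bosons with probability $e^{-k\beta\varepsilon_i}Q_{N-k}/Q_N\le e^{-k\beta\varepsilon_i}$. In that case the excited occupations also determine the ground occupation. Subadditivity of entropy gives
$$\tilde{\mathcal C}^b\le B(T),\qquad \mathcal C^b\le B(T)+h_b(N). \tag{5}$$
Note that $\log N<h_b(N)\le1+\log(N+1)$.

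The second estimate bounds the fermions from below. Put
$$\Delta_k(N)=\varepsilon_{N+k-1}-\varepsilon_{N-k},\qquad1\le k\le N .$$
Each of the two equilibrium states maximizes entropy minus $\beta U$ over a class that contains all $N$-particle states. Each has $U\ge U_0:=\sum_{i<N}\varepsilon_i$. So both entropies are at least $\log Q_N+\beta U_0$. Starting from the ground state, we may choose independently, for $j=1,\dots,k$, whether to move the fermion in level $N-j$ to level $N+j-1$. Keeping only these states in $Q_N$, we get
$$\mathcal C^f,\ \tilde{\mathcal C}^f\ \ge\ k\log\big(1+e^{-\beta\Delta_k(N)}\big). \tag{6}$$

The third estimate compares the ensembles. For either statistics, let $\varphi(\beta)=\mathcal C-\beta U=\log\Xi-N\log z$, where $\Xi$ is the grand partition function. At fixed $N$ we have $\varphi'=-U$. The grand-canonical probability of $n$ particles is $\pi_n=z^nQ_n/\Xi$. This law is a convolution of Bernoulli or geometric laws, so it is log-concave.

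Jensen's inequality, applied in the standard way to the linear interpolation of $\log\pi_n$, gives $\log\pi_N\ge\sum_n\pi_n\log\pi_n$. The last sum is at least $-h_b(N)$, because the geometric law maximizes entropy at given mean. Hence
$$0\le\varphi-\log Q_N\le h_b(N). \tag{7}$$

***From the dilute to the degenerate gas.*** We now compare the capacities for large $T$, uniformly in $N$. There are three ranges of $N/T^s$. Only the second uses more than (4), namely the spacing condition
$$\Delta_k(N)\le K\,(T+kN^{1/s-1})\qquad(1\le k\le N), \tag{8}$$
where $K$ is a fixed constant.

(i) *Dilute range, $N\le\delta T^s$.* Let $Z(\beta)=\sum_ie^{-\beta\varepsilon_i}$ and $\xi(\beta)=Z(2\beta)/Z(\beta)^2$. By (4) and dominated convergence, as $T\to\infty$,
$$T^{-s}Z(u/T)=u\int_0^\infty e^{-ux}\,T^{-s}\Omega(Tx)\,dx\longrightarrow c\,\Gamma(s+1)u^{-s}, \tag{9}$$
locally uniformly for $\operatorname{Re}u>0$. In particular, $\beta Z'/Z$ is bounded, and
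$$\beta\xi'-\xi\sim(s-1)2^{-s}/Z. \tag{10}$$

For the grand-canonical gas we repeat the expansion of Ref. [1], keeping track of the error. If $N/Z\le1/2$, then $z\le2N/Z$. Expanding (1) in $z$ gives, up to errors $O(N^3/Z^2)$,
$$N\log z=N\log\frac NZ\pm N^2\xi,\qquad \log\Xi=N\pm\frac{N^2\xi}2,\qquad \beta U=-N\frac{\beta Z'}Z\pm\frac{N^2\beta\xi'}2 .$$
Therefore
$$\mathcal C^f-\mathcal C^b=N^2(\beta\xi'-\xi)+O(N^3/Z^2). \tag{11}$$

For the canonical gas we use the standard recursion [9]
$$nQ_n(\zeta)=\sum_{k=1}^n(\mp1)^{k-1}Z(k\zeta)\,Q_{n-k}(\zeta)$$
on the complex disc $|\zeta-\beta|\le\beta/2$. By (9), $|Z(\zeta)|$ is comparable to $Z(\beta)$ there, and $|Z(k\zeta)|\le Z(\beta/2)=O(Z(\beta))$. The ratios $A_n=nQ_n/(ZQ_{n-1})$ satisfy $A_1=1$ and
$$A_n=1+\sum_{k=2}^n(\mp1)^{k-1}\frac{Z(k\zeta)}{Z(\zeta)}\prod_{j=1}^{k-1}\frac{n-j}{Z(\zeta)A_{n-j}} .$$
Let $n\le N$, and suppose that all earlier ratios lie within $1/2$ of $1$. For small $\delta$, the sum is then dominated by a geometric series, and $|A_n-1|=O(n/|Z|)\le1/2$. By induction this holds for all $n\le N$.

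Isolating the term $k=2$ now gives $A_n=1\mp(n-1)\xi+O(n^2/|Z|^2)$. Thus, throughout the disc,
$$\log\frac{N!\,Q_N}{Z^N}=\sum_{n\le N}\log A_n=\mp\frac{N(N-1)}2\,\xi+O(N^3/|Z|^2).$$
The error is holomorphic. By Cauchy's estimate, it keeps its size under $\beta\partial_\beta$ at the centre. Hence
$$\tilde{\mathcal C}^f-\tilde{\mathcal C}^b=N(N-1)(\beta\xi'-\xi)+O(N^3/Z^2). \tag{12}$$
By (10), we can fix $\delta>0$ so that (11) and (12) are positive for all large $T$ and all $2\le N\le\delta T^s$.

(ii) *Degenerate range, $N\ge MT^s$.* Let $T\ge1$ and $M\ge1$, and take $k=\lfloor TN^{1-1/s}\rfloor$, which lies between $1$ and $N$. By (8), $\Delta_k\le2KT$. By (6), both fermionic capacities are at least
$$\tfrac12\,TN^{1-1/s}\log(1+e^{-2K}).$$
By (5), both bosonic capacities are $O(T^s+\log N)$. Now $TN^{1-1/s}$ is at least $M^{1-1/s}T^s$, and it is also at least $N^{1-1/s}$, with $N\ge M$. So the fermions win once $M=M(K)$ is large enough.

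(iii) *Intermediate range, $\delta T^s\le N\le MT^s$.* Suppose that one of the two inequalities fails along a sequence with $T\to\infty$. Pass to a subsequence with $N/T^s\to y\in[\delta,M]$. We claim that all four capacities, divided by $T^s$, converge to those of the continuum gases with $\rho(x)=csx^{s-1}$, particle number $y$ and temperature $1$. This contradicts Theorem 1.

Consider first the grand-canonical gas at inverse temperature $u/T$, with $u>0$ fixed. By (4), the fermionic sums for number, energy and entropy converge, after rescaling, to the continuum integrals. The convergence is uniform for bounded $z$. The number is strictly increasing in $z$, so the fugacities converge too.

For bosons, a level with $0<\varepsilon_i\le\tau T$, $\tau\le1$, contributes $O(T/\varepsilon_i)$ to each of $N$, $U/T$ and $\mathcal C$. Partial summation gives
$$\sum_{0<\varepsilon_i\le\tau T}T/\varepsilon_i=O(\tau^{s-1}T^s).$$
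Since $\tau$ is arbitrary, the rescaled sums over excited levels converge uniformly for $0\le z\le1$. The ground level has no energy, and its entropy is at most $h_b(N)=o(T^s)$. It holds $O(1)$ particles as long as $z$ stays away from $1$. Every limit point of $z$ is therefore the continuum fugacity, with a condensate possible only at $z=1$. This proves the claim for $\mathcal C$.

The same argument shows that $T^{-s-1}U(u/T)$ tends to the continuum energy $U_\infty(u)$, which is continuous in $u$. It also shows that $T^{-s}\varphi(u/T)$ has a limit $\varphi_\infty(u)$. As $U$ is monotone, we may pass to the limit in the integrated form of $\varphi'=-U$, and obtain $\varphi_\infty'=-U_\infty$.

By (7), the convex functions $T^{-s}\log Q_N(u/T)$ also tend to $\varphi_\infty$. When differentiable convex functions converge pointwise to a differentiable limit, their derivatives converge [10]. Hence $T^{-s}\tilde{\mathcal C}\to\varphi_\infty(1)+U_\infty(1)$, which is the continuum capacity.

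The three ranges together give the following statement.

**Lemma.** *For every $K$ there is $T_0(K)\ge1$ such that $\mathcal C^f>\mathcal C^b$ and $\tilde{\mathcal C}^f>\tilde{\mathcal C}^b$ whenever $T\ge T_0(K)$, $N\ge2$, and (8) holds.*

***Down to zero temperature.*** Lower temperatures need two further observations.

(A) *Fix $K$ and $T_1>0$. For all sufficiently large $N$ that satisfy*
$$\Delta_k(N)\le K(1+kN^{1/s-1})\qquad(1\le k\le N), \tag{13}$$
*fermions win in both ensembles at every $T\ge T_1$.*

For $T\ge T_0(K)$ this is the Lemma. For $T_1\le T\le T_0(K)$, take $k=\lfloor N^{1-1/s}\rfloor$ in (6). The fermionic capacities are at least $k\log(1+e^{-2K/T_1})$, which exceeds $B(T_0)+h_b(N)$ for large $N$.

(B) *Let $m$ be the multiplicity of $\varepsilon_1$. There is $T_1>0$, independent of $N$, with the following property. Suppose that the $N$-fermion system has, besides one ground state, $m+1$ further orthogonal eigenstates of energy at most $U_0+\varepsilon_1$. Then $\tilde{\mathcal C}^f>\tilde{\mathcal C}^b$ for $0<T\le T_1$.*

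Indeed, the largest Gibbs weight is $w\le[1+(m+1)e^{-\beta\varepsilon_1}]^{-1}$. The entropy is at least $\log2$ if $w\le1/2$, and at least $h_f(1-w)$ otherwise. So for small $T$,
$$\tilde{\mathcal C}^f\ge\sigma_f\big(\beta\varepsilon_1-\log(m+1)\big)\sim(m+1)\,\beta\varepsilon_1e^{-\beta\varepsilon_1}.$$
On the other hand, $\tilde{\mathcal C}^b\le B(T)\sim m\,\beta\varepsilon_1e^{-\beta\varepsilon_1}$. Neither bound depends on $N$, and (B) follows.

Weyl's law says little about individual level spacings. It does control them at almost all $N$, by which we mean all $N$ outside a set of natural density zero. Call $N$ *$K$-regular* if
$$\Delta_k(N)\le KkN^{1/s-1}\qquad(1\le k\le N).$$
We count the other values by the covering argument used for the Hardy–Littlewood maximal inequality [11].

Each irregular $N\in[X,2X)$ lies in a block of $2k$ indices, $N-k,\dots,N+k-1$, across which the energy rises by more than $Kk(2X)^{1/s-1}$. Select disjoint blocks greedily, longest first. Their threefold enlargements cover all the blocks, and their energy increments add up to at most $\varepsilon_{4X}$. The number of irregular $N\in[X,2X)$ is thus at most
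$$6\,(2X)^{1-1/s}\,\varepsilon_{4X}/K=O(X/K).$$

A $K$-regular $N$ satisfies (13). If it is large, it also has $\Delta_{m+1}(N)\le\varepsilon_1$. Moving the top fermion to one of the levels $N,\dots,N+m$ then gives the states required in (B). So both observations apply outside a set of upper density $O(1/K)$. Since $K$ is arbitrary, their conclusions hold for almost all $N$.

It remains to treat the grand-canonical gas as $T\to0$. Let $g=g_N$ be the multiplicity of $\varepsilon_N$, and let $j$ be the number of indices $i<N$ with $\varepsilon_i=\varepsilon_N$. The values of $N$ that share a given $\varepsilon_N$ form a *shell*, on which $j$ runs through $0,\dots,g-1$. By (4), $g_N=o(N)$, so densities can be computed shell by shell.

Consider the product state with occupations $1$ below $\varepsilon_N$, $j/g$ at $\varepsilon_N$, and $0$ above. It has average number $N$ and energy $U_0$. The variational argument used for (6) therefore gives $\mathcal C^f\ge g\,h_f(j/g)$ at all $T$. As $T\to0$, the equilibrium occupations tend to those of this state, and the chemical potential stays below $\varepsilon_{2N}$. Dominated convergence gives
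$$\inf_{T>0}\mathcal C^f=\lim_{T\to0}\mathcal C^f=g\,h_f(j/g),\qquad\lim_{T\to0}\mathcal C^b=h_b(N). \tag{14}$$
The deciding condition is the following:
$$\text{for every }A>0,\qquad g_N>A\log N\ \text{ for almost all }N. \tag{15}$$

Assume (15), and fix $0<\tau<1/2$. At most a fraction $2\tau+1/g$ of a shell has $j/g\notin[\tau,1-\tau]$. Take $A=2/h_f(\tau)$. Outside a set of upper density $2\tau$, we then have, for all $T\le1$,
$$\mathcal C^f\ge2\log N>B(1)+h_b(N)\ge\mathcal C^b .$$
Here $\tau$ is arbitrary, and (A) covers $T\ge1$.

Conversely, suppose that $g_N\le A\log N$ on a set of positive upper density. Choose $0<\tau<1/2$ with $2A\,h_f(\tau)<1$. On any sufficiently high shell that meets this set, $g_N\le2A\log N$ throughout. At least a fraction $\tau$ of such a shell has $j\le\tau g$, and hence $g\,h_f(j/g)<\log N$. By (14), bosons win at low $T$ for these $N$, which have positive upper density. We have obtained

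**Theorem 2.** *Let the spectrum have a nondegenerate ground level and satisfy (4).*

*(a) For almost all $N$, $\tilde{\mathcal C}^f>\tilde{\mathcal C}^b$ at every $T>0$.*

*(b) Fix $T_1>0$. For almost all $N$, $\mathcal C^f>\mathcal C^b$ at every $T\ge T_1$.*

*(c) The inequality $\mathcal C^f>\mathcal C^b$ holds at every $T>0$ for almost all $N$ if and only if (15) holds.*

Condition (15) is satisfied if the number of *distinct* levels below $E$ is $O(E^{s'})$ with $s'<s$. Indeed, only $O(X^{s'/s}\log X)$ values $N\le X$ can then have $g_N\le A\log N$. This covers the cubic box in $d\ge3$ and the isotropic oscillator in $d\ge2$, where $s'=1$. We show below that it also covers every potential $r^\gamma$, and the spherical box, in $d\ge3$.

In general, the exceptional sets in (a) and (c) cannot be removed. By (14), every closed shell ($j=0$) in every trap has $\mathcal C^f<\mathcal C^b$ at low temperature. In the periodic 3D cube this happens at $N=93$. The value $N=100$ plotted in Ref. [1] has $g=30$ and $j=7$, for which (14) favours the fermions.

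The same cube gives infinitely many exceptions in (a). Its levels are $\varepsilon_1$ times sums of three squares, and these miss all integers congruent to $7$ modulo $8$. For the corresponding closed shells, the fermionic gap is at least $2\varepsilon_1$, while the bosonic gap is $\varepsilon_1$. Hence $\tilde{\mathcal C}^f/\tilde{\mathcal C}^b\to0$ as $T\to0$.

***Every particle number.*** A remainder estimate gives statements for each individual $N$. Suppose that
$$\Omega(E)=cE^s+O(E^{s-\theta}),\qquad0<\theta\le1. \tag{16}$$
Inverting, we get $\varepsilon_i=(i/c)^{1/s}+O(i^{(1-\theta)/s})$. Since $(N+k)^{1/s}-(N-k)^{1/s}\le2kN^{1/s-1}$, it follows that
$$\Delta_k(N)=O\big(N^{(1-\theta)/s}+kN^{1/s-1}\big).$$
So (8) holds with a fixed $K$ whenever $T\ge N^{(1-\theta)/s}$, and the Lemma applies. If $\theta=1$, then (13) holds for every $N$.

Counting lattice points by unit cubes gives $\theta=1/2$ for rectangular boxes, where $s=d/2$. It gives $\theta=1$ for harmonic traps with arbitrary frequencies, where $s=d$.

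For a harmonic trap in $d\ge2$, the hypothesis of (B) also holds for all large $N$. Split the levels into ladders along the softest direction, whose spacing is $\varepsilon_1$. In a ground state, each ladder holds $O(\varepsilon_N)=O(N^{1/d})$ fermions. The number of occupied ladders thus tends to infinity, and raising the top fermion of any one of them costs exactly $\varepsilon_1$.

Consider finally $-\nabla^2+r^\gamma$, where $\gamma=\infty$ denotes the unit ball with Dirichlet walls. Other masses and couplings follow by scaling. We count levels by the classical Sturm–Prüfer method [12]. Let $E$ be large, and put $R=E^{1/2+1/\gamma}$. In the sector of angular momentum $l$, put $\nu=l+d/2-1$; for $d=1$, the sectors are the parities $l=0,1$.

The number of radial levels below $E$ equals the number of zeros of the regular radial solution $\psi$. With $r=e^t$ and $\chi=r^{d/2-1}\psi$, the radial equation reads
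$$\chi''+P\chi=0,\qquad P=Er^2-r^{\gamma+2}-\nu^2 .$$
For the ball, omit the middle term and keep $r<1$. Comparison with the free equation shows that there are no zeros for $r\le E^{-1/2}$. There is at most one for $r\ge E^{1/\gamma}$, where $P\le0$. The remaining range of $t$ has length $\log R$.

Since $P$ is unimodal, the set $\{P\ge1\}$ is an interval. On either side of it, consecutive zeros are at least $\pi$ apart, so there are $O(\log R)$ of them. On the interval, the angle defined by $\tan\alpha=\sqrt P\,\chi/\chi'$ obeys
$$\alpha'=\sqrt P+\frac{P'}{4P}\sin2\alpha,\qquad\text{with}\quad\int\frac{|P'|}P\,dt\le4\log R .$$
Uniformly in $l$, the number of radial levels is therefore
$$R\,a(|\nu|/R)+O(\log R),\qquad a(v)=\frac1\pi\int_0^1\big(x^2-x^{\gamma+2}-v^2\big)_+^{1/2}\,\frac{dx}x .$$
Sectors with $\nu>R$ have $P<0$ and contribute nothing.

The function $a$ is bounded and nonincreasing. For $d\ge2$, a sector has multiplicity $c_d\nu^{d-2}+O((1+\nu)^{d-3})$, with $c_d>0$. Comparing the sum over sectors with an integral, we find
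$$\Omega(E)=cR^d+O(R^{d-1}\log R),\qquad R^d=E^s. \tag{17}$$
The case $d=1$ follows by adding the two parities. Subtracting the ground energy changes $\Omega$ by a further $O(E^{s-1})$. Hence (16) holds for every $\theta\le1$ with $\theta<1/2+1/\gamma$. Also, there are only $O(R^2)$ distinct levels below $E$, which gives (15) for $d\ge3$.

For $\gamma<2$, the error in (17) is $o(E^{s-1})$. Every interval of fixed length at sufficiently high energy then contains a level, so the spacings tend to zero. Thus $\Delta_{m+1}(N)\le\varepsilon_1$ for all large $N$, and (B) applies. Combining these facts with the Lemma and (A), we obtain

**Theorem 3.** *(a) Let the spectrum have a nondegenerate ground level and satisfy (16) with $s>1$. There is $T_*$, depending only on the trap, such that $\mathcal C^f>\mathcal C^b$ and $\tilde{\mathcal C}^f>\tilde{\mathcal C}^b$ for every integer $N\ge2$ and every*
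$$T\ge T_*\,N^{(1-\theta)/s}.$$
*For the exact spectrum of $r^\gamma$ with $1/\gamma+1/2>1/d$, any $\theta\in(0,1]$ with $\theta<1/2+1/\gamma$ is allowed.*

*(b) For harmonic traps in $d\ge2$ with arbitrary frequencies, and for $r^\gamma$ with $0<\gamma<2$ in any dimension, the threshold in (a) is independent of $N$. For each such trap there is also $N_*$ such that $\tilde{\mathcal C}^f>\tilde{\mathcal C}^b$ for every $N\ge N_*$ and every $T>0$.*

For the 3D rectangular box, the temperature scale $N^{2/3}$ of the expansion in Ref. [1] is thus replaced by $N^{1/3}$. For the 3D harmonic trap, $N^{1/3}$ is replaced by a constant.

In summary, the fermionic advantage holds at all temperatures whenever the density of states is nondecreasing and nonconstant. For discrete spectra with a nondegenerate ground level and Weyl exponent $s>1$, it holds at all temperatures for almost all sharp particle numbers. With a fixed average number, fluctuations of the condensate give the bosons an extra capacity of about $\log N$. Fermions overcome it for almost all $N$ exactly when (15) holds. Our argument does not give numerical values of $T_*$ and $N_*$, and it leaves open whether $N_*=2$ for harmonic traps.

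---

[1] A. Sen(De), U. Sen, B. Gromek, D. Bruß, and M. Lewenstein, Phys. Rev. Lett. **95**, 260503 (2005); quant-ph/0505028.

[2] A. Sen(De), U. Sen, B. Gromek, D. Bruß, and M. Lewenstein, Phys. Rev. A **75**, 022331 (2007); quant-ph/0512200.

[3] A. A. Arvizu-Velazquez, A. del Río-Lima, S. Dondé-Rodríguez, and F. J. Poveda-Cuevas, arXiv:2603.20446.

[4] G. G. Potter, G. Müller, and M. Karbach, cond-mat/0610400.

[5] R. M. May, Phys. Rev. **135**, A1515 (1964); M. H. Lee, Phys. Rev. E **55**, 1518 (1997); R. K. Pathria, Phys. Rev. E **57**, 2697 (1998).

[6] K. R. Patton, M. R. Geller, and M. P. Blencowe, cond-mat/0406285.

[7] H.-J. Schmidt and J. Schnack, Physica A **260**, 479 (1998); M. Crescimanno and A. S. Landsberg, Phys. Rev. A **63**, 035601 (2001).

[8] S. Karlin and A. Novikoff, Pacific J. Math. **13**, 1251 (1963).

[9] P. Borrmann and G. Franke, J. Chem. Phys. **98**, 2484 (1993).

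[10] R. T. Rockafellar, *Convex Analysis* (Princeton University Press, 1970), Theorem 25.7.

[11] G. H. Hardy and J. E. Littlewood, Acta Math. **54**, 81 (1930).

[12] G. Teschl, *Mathematical Methods in Quantum Mechanics* (American Mathematical Society, 2009), Chap. 9.
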